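\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\R^d}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Nx}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[One-sided minimisers of nonlocal perimeter are halfspaces]{One-sided minimisers of nonlocal perimeter are halfspaces: the case of general kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $J_K$ be the nonlocal total variation associated with an even kernel $K$ on $\Rd$.
Pagliari proved that, when $K$ is positive, a halfspace is the only minimiser of $J_K$ that agrees with it outside a ball.
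We show that the ball can be replaced by an entire halfspace:
in every dimension $d\geq2$, a nontrivial local minimiser that lies on one side of a hyperplane is a halfspace.
This was known for the isotropic fractional kernel.
We prove it for a class of measurable kernels that contains all those comparable to a radially nonincreasing function,
with no homogeneity, smoothness, or doubling condition.
The main tool is a clearing-out theorem obtained by calibrating with concentric spheres.
For minimisers whose boundary lies in a slab, we reach the same conclusion for every positive kernel.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq 2$, and let $K\colon\Rd\to[0,+\infty]$ be an even measurable function such that
\begin{equation}\label{eq:summ}
\int_{\Rd}(1\wedge|z|)K(z)\de z<+\infty .
\end{equation}
The subject of this note is the minimisation, in unbounded domains, of the functional
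\[
J_K(u;U)\coloneqq\frac12\int_U\int_U K(y-x)|u(y)-u(x)|\de y\de x
+\int_U\int_{U^c}K(y-x)|u(y)-u(x)|\de y\de x .
\]
On characteristic functions, $J_K$ is a nonlocal perimeter.
The study of its minimisers began with the work of Caffarelli, Roquejoffre, and Savin \cite{CRS}
on the kernel $|z|^{-d-s}$, $s\in(0,1)$.

Fix a unit vector $\hat n$ and put $H\coloneqq\{x\cdot\hat n>0\}$.
Pagliari \cite[Theorem 1.1]{P} proved that, for positive $K$,
the function $\chi_H$ is the unique minimiser of $J_K$ in the unit ball among the functions that equal $\chi_H$ outside the ball.
His tool is a notion of nonlocal calibration, found independently by Cabr\'e \cite{C}.
The uniqueness argument compares the energies of two minimisers, and for this they have to agree outside a set of finite measure.
We prove that minimisers remain flat when the datum is prescribed only on one side of a hyperplane,
and nothing at all is required at infinity on the other side.

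Given a convex open set $\Omega$, we call a measurable $u\colon\Rd\to[0,1]$ a \emph{local minimiser in $\Omega$}
if $J_K(u;U)\leq J_K(v;U)$ for every bounded convex open $U\subset\Omega$
and every measurable $v\colon\Rd\to[0,1]$ with $v=u$ in $U^c$.
We call $K$ \emph{admissible} if there are $\Lambda\geq1$ and nonincreasing functions $k_\pm\colon(0,+\infty)\to[0,+\infty)$
such that, setting $m_\pm(R)\coloneqq\int_0^Rk_\pm(r)r^d\de r$,
\begin{equation}\label{eq:adm}
k_-(|z|)\leq K(z)\leq k_+(|z|)\ \text{ a.e.},\qquad
0<m_+(R)\leq\Lambda m_-(R)\ \text{ for } R\geq1,
\end{equation}
and at least one of the following holds:
\begin{itemize}
\item[(a)] for some $s\in(0,1)$, $k_+(r)\leq\Lambda r^{-d-s}$ for all $r\geq1$;
\item[(b)] $k_+(r)\leq\Lambda k_-(r)$ for all $r\geq1$.
\end{itemize}

\begin{thm}\label{stm:half}
Let $K$ be admissible, and let $u\colon\Rd\to[0,1]$ be measurable, with $u=\chi_H$ a.e.\ in $H^c$.
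Then $u$ is a local minimiser in $H$ if and only if $u(x)=\psi(x\cdot\hat n)$ a.e.\ for some nondecreasing function $\psi$.

In particular, if $\chi_E$ is a local minimiser in $\Rd$, and $E$ has positive measure and is contained in a halfspace,
then $E$ is a halfspace up to a negligible set.
\end{thm}

Among the nonzero even kernels that satisfy \eqref{eq:summ}, the following are admissible.
Here $a$ is any even measurable function bounded between two positive constants.
\begin{itemize}
\item $a(z)k(|z|)$, for an \emph{arbitrary} nonincreasing $k$.
The profile $k$ may be singular or bounded, compactly supported, lacunary, or barely integrable at infinity.
\item $a(z)k(\|z\|)$, for any norm $\|\cdot\|$ and any nonincreasing $k$ that is $O(r^{-d-s})$ at infinity for some $s>0$.
\item Any kernel that is bounded away from zero near the origin and has a radially nonincreasing majorant with finite first moment.
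\end{itemize}

If the datum is prescribed on both sides, no structure is needed beyond the hypotheses of \cite{P}.

\begin{thm}\label{stm:slab}
Let $K>0$ a.e., let $\Omega\coloneqq\{|x\cdot\hat n|<b\}$ with $b>0$,
and let $u\colon\Rd\to[0,1]$ be measurable, with $u=\chi_H$ a.e.\ in $\Omega^c$.
Then $u$ is a local minimiser in $\Omega$ if and only if $u(x)=\psi(x\cdot\hat n)$ a.e.\ for some nondecreasing function $\psi$.
\end{thm}

Both results imply uniqueness in a ball, see Remark \ref{rmk:ball}.

Let us compare them with the literature.
For $K(z)=|z|^{-d-s}$, the second assertion of Theorem \ref{stm:half} is due to Dipierro, Serra, and Valdinoci \cite[Lemma 8.3]{DSV};
see also \cite[Theorem 1.6]{CFL}.
The proof is a blow-down to a cone, and it depends on the monotonicity formula of \cite{CRS}.
For the same kernel, Cozzi and Valdinoci \cite{CV} treated slabs, and Cozzi and Thompson \cite{CT} halfspaces,
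for smooth surfaces that are only stationary; our results do not cover non-minimising surfaces.
For other kernels, Cinti, Serra, and Valdinoci \cite[Corollaries 1.16 and 1.23]{CSV} classified all entire minimisers
under bounds on two derivatives of $K$, when $d=2$, or when $d=3$ and $K$ has compact support.
The local counterpart of Theorem \ref{stm:half} was proved by Bombieri and Giusti \cite{BG} for the area,
and recently by Yang \cite{Y} for smooth uniformly elliptic anisotropic perimeters.
Yang's proof combines scale invariance, a maximum principle at the hyperplane, and $\eps$-regularity.
Our energies are not scale invariant, and we use neither a monotonicity formula nor any regularity theory.
We do not know whether Theorem \ref{stm:half} holds for every positive kernel.

The note is arranged as follows.
The next Subsection fixes the notation and records two standard facts.
In Section \ref{sec:clear} we derive a clearing-out theorem from a calibration.
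Section \ref{sec:half} contains the proof of Theorem \ref{stm:half}.
Theorem \ref{stm:slab} is proved in Section \ref{sec:slab}, which is independent of the previous two.

\subsection{Set-up and notations}

After a rotation, we take $\hat n=e_d$, and we write $x=(x',x_d)$.
All sets are measurable, $|X|$ is the Lebesgue measure of $X$, and inclusions are understood up to negligible sets.
We denote open balls by $B_r(p)$, we abbreviate $B_r\coloneqq B_r(0)$, and we put
\[
\Cy(a,t)\coloneqq\{x:|x'|<a,\ 0<x_d<t\},\qquad
L(X,Y)\coloneqq\int_X\int_YK(y-x)\de y\de x .
\]
The symbol $L_\varrho$ stands for the same integral restricted to $|y-x|<\varrho$.
If $U$ is bounded and convex, then $L(U,U^c)=\int K(z)|U\setminus(U-z)|\de z$ is finite by \eqref{eq:summ}.
The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\Lambda$.

The ``if'' parts of both theorems follow from the calibration of \cite{P}, which we recall in integrated form.

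\begin{lemma}\label{stm:mono}
Let $u\colon\Rd\to[0,1]$ satisfy $u(x+z)\geq u(x)$ for a.e.\ $(x,z)\in\Rd\times H$ with $K(z)>0$.
Then $u$ is a local minimiser in $\Rd$.
\end{lemma}

\begin{proof}
Since $K$ is even,
\[
J_K(v;U)=\int_HK(z)\int_{U\cup(U-z)}|v(x+z)-v(x)|\de x\de z .
\]
Without the absolute value, the inner integral is the same for all $v$ that equal $u$ in $U^c$.
For $v=u$, removing the absolute value changes nothing.
\end{proof}

\begin{rmk}[The problem in a ball]\label{rmk:ball}
Let $u$ minimise $J_K(\,\cdot\,;B_1)$ with datum $\chi_H$.
Then $u$ and $\chi_H$ have the same energy in every larger ball, so $u$ is a local minimiser in $\Rd$.
Theorem \ref{stm:slab}, or Theorem \ref{stm:half} after a translation, shows that $u$ depends only on $x_d$. Hence $u=\chi_H$.
\end{rmk}

\begin{rmk}[Some nondegeneracy is necessary]
If $K$ vanishes on $\{|z_d|\leq\delta|z'|\}$, then $\{x_d>\delta\sin x_1\}$ is a local minimiser in $\Rd$ by Lemma \ref{stm:mono}.
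Thus both theorems fail under \eqref{eq:summ} alone.
\end{rmk}

The next lemma reduces the ``only if'' parts to sets; compare \cite{BDLV} for the fractional kernel.

\begin{lemma}\label{stm:level}
Let $u$ be a local minimiser in $\Omega$, let $t\in(0,1)$, and let $E\coloneqq\{u>t\}$.
If $A$ is either $E$ or $E^c$, and $X\subset A\cap\Omega$ is bounded, then
\begin{equation}\label{eq:min}
L(X,A^c)<+\infty\qquad\text{and}\qquad L(X,A^c)\leq L(X,A\setminus X).
\end{equation}
\end{lemma}

\begin{proof}
Choose $U=\Omega\cap B_R\supset X$ and write $J\coloneqq J_K(\,\cdot\,;U)$.
Comparison with $u\chi_{U^c}$ gives $J(u)\leq L(U,U^c)<+\infty$.
For $0<\eps<1-t$, let $u_\eps\coloneqq1\wedge((u-t)_+/\eps)$.
Both $u_\eps$ and $u-\eps u_\eps$ are nondecreasing functions of $u$, so $J(u)=\eps J(u_\eps)+J(u-\eps u_\eps)$.
Comparing $u$ with $u-\eps u_\eps+\eps v$, we find $J(u_\eps)\leq J(v)$ for all $v\colon\Rd\to[0,1]$ with $v=u_\eps$ in $U^c$.

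Given $F$ with $F\setminus U=E\setminus U$, take $v=\chi_F$ in $U$ and let $\eps\to0$.
Fatou's lemma on the left and dominated convergence on the right give $J(\chi_E)\leq J(\chi_F)$.
The choice $F=E\setminus U$ shows that $J(\chi_E)$ is finite, and so is $L(X,A^c)$.
For $F=E\triangle X$ we have $J(\chi_F)=J(\chi_E)-L(X,A^c)+L(X,A\setminus X)$, which concludes the proof.
\end{proof}

Since $u=\int_0^1\chi_{\{u>t\}}\de t$, in both theorems it remains to show that each superlevel set is either negligible or a translate of $H$.

\section{Clearing-out \emph{via} calibrations}\label{sec:clear}

In this Section we fix a range $\varrho>0$, and we only assume that
$k_-(|z|)\leq K(z)\leq k_+(|z|)$, with $k_\pm$ nonincreasing and
\begin{equation}\label{eq:range}
0<m_+(\varrho)\leq\Lambda m_-(\varrho).
\end{equation}
We show that a set which is almost minimal under removals, and occupies little of a ball, misses a slightly smaller ball.
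The constants will not depend on the shape of $k_\pm$, and the ball may be very large.

\begin{dfn}
The \emph{excess} of a set $A$ in $B_r(p)$ is
\[
\Ex\coloneqq\iint K(y-x)\de x\de y,
\]
where the integral runs over $x\in A\cap B_r(p)$ and $y\notin A$ such that $|y-x|<\varrho$ and $|y-p|>|x-p|$.
For $\rho>0$, we let $\Nx(\rho)$ be the $2d$-dimensional measure of
\[
\{(x,w):x\in A\cap B_r(p),\ x+w\in B_r(p)\setminus A,\ |w|<\rho,\ (x-p)\cdot w>0\}.
\]
\end{dfn}

We bound the excess by means of the calibration that \cite{C} associates with a foliation.
Our leaves are concentric spheres, and we damp the calibration near the centre.

\begin{lemma}\label{stm:calib}
Let $r\geq\varrho$, $X\coloneqq A\cap B_r(p)$, and $\Phi\in\R$.
If $L_\varrho(X,A^c)\leq L_\varrho(X,A\setminus X)+\Phi$, then
\[
0\leq\Ex\leq C\,m_+(\varrho)\frac{|X|}{r}+\Phi .
\]
\end{lemma}

\begin{proof}
Take $p=0$, and consider the antisymmetric function
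\[
\zeta(x,y)\coloneqq\Big(1\wedge\frac{|x+y|}{r}\Big)\sign(|y|-|x|).
\]
Put $S(x,z)\coloneqq|\zeta(x,x+z)+\zeta(x,x-z)|$.
If $2|x\cdot z|>|z|^2$, the two signs are opposite, and $S\leq2|z|/r$.
Otherwise, $S\leq2(2|x|+|z|)/r$.
On the sphere of radius $|z|$, the second case occupies a fraction at most $C(1\wedge|z|/|x|)$.
The mean of $S(x,\cdot)$ on that sphere is therefore at most $C|z|/r$.
As $K$ is even, for $0<\delta<\varrho$ we get
\[
\Big|\int_{\delta<|z|<\varrho}K(z)\zeta(x,x+z)\de z\Big|
\leq\frac12\int_{B_\varrho}k_+(|z|)S(x,z)\de z\leq C\frac{m_+(\varrho)}{r}.
\]

We integrate over $x\in X$. The pairs in $X\times X$ cancel by antisymmetry.
Moreover $L_\varrho(X,A\setminus X)\leq L(B_r,B_r^c)$ is finite, and by the hypothesis so is $L_\varrho(X,X^c)$.
We may thus let $\delta\to0$, and we obtain
\[
\int_X\int_{X^c\cap B_\varrho(x)}K(y-x)\zeta(x,y)\de y\de x\leq C\,m_+(\varrho)\frac{|X|}{r}.
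\]
If $x\in X$, $y\in A\setminus X$, and $|y-x|<\varrho$, then $|y|\geq r>|x|$ and $|x+y|\geq2r-\varrho\geq r$, so $\zeta(x,y)=1$.
Using the hypothesis again, we find
\[
\int_X\int_{A^c\cap B_\varrho(x)}K(y-x)\big(1+\zeta(x,y)\big)\de y\de x\leq C\,m_+(\varrho)\frac{|X|}{r}+\Phi .
\]
The factor $1+\zeta$ is nonnegative, and it is at least $1$ where $|y|>|x|$.
\end{proof}

The lower bound for the excess comes from subdividing translations, a device familiar from \cite{BBM}.

\begin{lemma}\label{stm:chain}
For every $\rho>0$, we have $m_-(\rho\wedge\varrho)\,\Nx(\rho)\leq C\rho^{d+1}\Ex$.
\end{lemma}

\begin{proof}
Take $p=0$. Let $G(a)$ be the measure of the set of pairs $(x,z)$ with
$x\in A\cap B_r$, $x+z\notin A$, $|z|<a$, and $|x+z|>|x|$.
Suppose that $(x,w)$ is counted by $\Nx(\rho)$, and let $n\geq1$ be an integer.
The points $x+jw/n$, $0\leq j\leq n$, lie in $B_r$ and have increasing norms.
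Hence $(x+jw/n,w/n)$ is counted by $G(\rho/n)$ for some $j<n$.
Each of these $n$ linear maps has Jacobian $n^{-d}$, so $\Nx(\rho)\leq n^{d+1}G(\rho/n)$.
Choosing $n=\lceil\rho/a\rceil$, we get
\[
G(a)\geq\Big(\frac{a}{2\rho}\Big)^{d+1}\Nx(\rho)\qquad\text{for }0<a\leq\rho .
\]
For $h>0$, the set $\{a\in(0,\rho\wedge\varrho):k_-(a)>h\}$ is an interval with endpoints $0$ and some $a_h\geq0$.
By the layer-cake formula,
\[
\Ex\geq\int_0^\infty G(a_h)\de h
\geq\frac{\Nx(\rho)}{(2\rho)^{d+1}}\int_0^\infty a_h^{d+1}\de h
=\frac{(d+1)\,m_-(\rho\wedge\varrho)}{(2\rho)^{d+1}}\,\Nx(\rho).\qedhere
\]
\end{proof}

We now combine the two lemmas in an iteration of De Giorgi type.
No Sobolev inequality is available for general $k_-$.
Instead, the iteration itself shows that most of the first moment of $k_-$ survives at the next smaller scale.

\begin{thm}[Clearing-out]\label{stm:clear}
There is $\mu=\mu(d,\Lambda)\in(0,1)$ with the following property.
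Let $0<\ell\leq r$, $\varrho\leq\mu\ell$, and $\nu\geq0$.
For $t\in[0,1]$, put $r_t\coloneqq\sqrt{r^2+t\ell^2}$ and $X_t\coloneqq A\cap B_{r_t}(p)$.
Assume that $|X_1|\leq\mu\ell^{d+1}/r$ and that
\begin{equation}\label{eq:submin}
L_\varrho(X_t,A^c)\leq L_\varrho(X_t,A\setminus X_t)+m_-(\varrho)\frac{|X_t|+\nu}{r}
\qquad\text{for all }t\in[0,1].
\end{equation}
Then $|X_0|\leq\nu$.
\end{thm}

\begin{proof}
Translating, dilating, and multiplying $K$ by a constant, we reduce to $p=0$, $\ell=1$, and $m_-(\varrho)=1$.
Put $a(t)\coloneqq|X_t|$ and $m(\rho)\coloneqq m_-(\rho\wedge\varrho)$, and suppose that $a(0)>\nu$.
By Lemma \ref{stm:calib}, the excess $\Ex_t$ of $A$ in $B_{r_t}$ satisfies
\begin{equation}\label{eq:exc}
\Ex_t\leq Ca(t)/r\qquad\text{for }t\in[0,1].
\end{equation}

For $0<|x|<2r$ and $\rho\leq1$, the set $Z(x)\coloneqq\{w:|w|<\rho,\ 0<x\cdot w<\rho\}$
has measure at least $2c_1\rho^d/r$, where $c_1=c_1(d)>0$.
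Call a pair $(t,\rho)$ \emph{thin} if $0<3\rho\leq t\leq1$ and $a(t)\leq c_1\rho^d/r$.
For such a pair and for $x\in X_{t-3\rho}\setminus\{0\}$, we have $x+Z(x)\subset B_{r_t}$, and therefore
\[
|\{w\in Z(x):x+w\notin A\}|\geq c_1\rho^d/r .
\]
This has two consequences.
First, in the ball $B_{r_t}$ it holds $\Nx(\rho)\geq c_1\rho^da(t-3\rho)/r$.
Second, if $\rho\leq\varrho$, then $\Ex_{t-3\rho}\geq c_1k_-(\rho)\rho^da(t-3\rho)/r$.
Since $a(t-3\rho)>0$, Lemma \ref{stm:chain} and \eqref{eq:exc} provide $C_1=C_1(d,\Lambda)$ such that every thin pair satisfies
\begin{align}
m(\rho)\,a(t-3\rho)&\leq C_1\rho\,a(t),\label{eq:it1}\\
k_-(\rho)\rho^d&\leq C_1\qquad\text{if }\rho\leq\varrho.\label{eq:it2}
\end{align}

We choose
\[
\rho_0\coloneqq\frac16\wedge\frac{1}{2^{d+1}C_1},\qquad\mu\coloneqq\rho_0\wedge c_1\rho_0^d,
\]
and we set $\rho_j\coloneqq2^{-j}\rho_0$, $t_0\coloneqq1$, and $t_{j+1}\coloneqq t_j-3\rho_j\geq0$.
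Then $(t_0,\rho_0)$ is thin and $m(\rho_0)=1$.
Assume that $(t_l,\rho_l)$ is thin for all $l\leq j$.
For $1\leq l\leq j$ we have $m(\rho_{l-1})-m(\rho_l)\leq2^dC_1\rho_l$:
the difference vanishes if $\rho_l\geq\varrho$, and otherwise we use \eqref{eq:it2} and the monotonicity of $k_-$.
Summing over $l$, we get $m(\rho_j)\geq1-2^dC_1\rho_0\geq1/2$.
Now \eqref{eq:it1} gives $a(t_{j+1})\leq2^{-d}a(t_j)$, so $(t_{j+1},\rho_{j+1})$ is thin too.
By induction, $a(0)\leq a(t_j)\to0$, which contradicts $a(0)>\nu$.
\end{proof}

\section{Plateau's problem in a halfspace}\label{sec:half}

Throughout this Section, $K$ is admissible, and we fix one of the conditions (a) and (b) that it satisfies.
Let $E\subset H$ have positive measure and satisfy \eqref{eq:min} with $\Omega=H$.
After a translation, the essential infimum of $x_d$ on $E$ is $0$.
We must prove that $W\coloneqq H\setminus E$ is negligible.
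We suppose that it is not, and we define
\[
M(R)\coloneqq\esssup_{x\in W\cap B_R}x_d .
\]
We only consider radii $R\geq1$ with $|W\cap B_R|>0$. For these, $M$ is nondecreasing and $0<M(R)\leq R$.

The plan is to find radii $R_i$ at which the average height of $W$ is much smaller than its maximal height $M(R_i)$.
This will be incompatible with Theorem \ref{stm:clear}.

\subsection{Choice of the scales}

Given $R_i\to+\infty$, we introduce the rescaled objects
\begin{gather*}
E_i\coloneqq\frac{E}{R_i},\qquad W_i\coloneqq\frac{W}{R_i},\qquad
M_i(\lambda)\coloneqq\frac{M(\lambda R_i)}{R_i},\qquad T_i\coloneqq M_i(1)\in(0,1],\\
K^i(z)\coloneqq\frac{R_i^{d+1}K(R_iz)}{m_+(R_i)},\qquad
k^i_\pm(r)\coloneqq\frac{R_i^{d+1}k_\pm(R_ir)}{m_+(R_i)},\qquad
m^i_\pm(r)\coloneqq\frac{m_\pm(R_ir)}{m_+(R_i)}.
\end{gather*}
The set $E_i$ satisfies \eqref{eq:min} for the kernel $K^i$, and $m^i_+(1)=1$.
Put $(\vartheta,\sigma)\coloneqq(1,s/2)$ under (a), and $(\vartheta,\sigma)\coloneqq(2/3,1/6)$ under (b).

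\begin{dfn}
The sequence $\{R_i\}$ is \emph{regular} if there is $C_0\geq1$ such that
\begin{equation}\label{eq:reg}
\Big(\frac{M_i(\lambda)}{T_i}\Big)^{\vartheta}m^i_+(\lambda)\leq C_0\lambda^{2-\sigma}
\qquad\text{for all $i$ and all }\lambda\geq1,
\end{equation}
and if it is of one of the following types:
\begin{itemize}
\item[\textup{(I)}] $\liminf_ik^i_-(r)>0$ for every $r>0$;
\item[\textup{(II)}] $\lim_ik^i_+(r)=0$ for every $r>0$.
\end{itemize}
\end{dfn}

In type (I), interactions persist at all distances. In type (II), they concentrate at the origin.
We find such a sequence by a selection in the spirit of P\'olya peaks and of the rising sun lemma.

\begin{lemma}\label{stm:scales}
A regular sequence exists.
\end{lemma}

\begin{proof}
For integers $j\geq j_0$, with $j_0$ large, let $b_j\coloneqq2^{-(2-\sigma)j}M(2^j)^\vartheta m_+(2^j)$.
Clearly $b_{j+1}\geq b_j/4$.
Under (a) we have $m_+(R)=O(R^{1-s})$, and in any case $m_+(R)=O(R)$ by \eqref{eq:summ} and \eqref{eq:adm}.
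Thus $b_j=O(2^{-\sigma j})$ under either condition.

Let $b^*_j\coloneqq\sup_{l\geq j}b_l$, and call $j$ \emph{good} if $b_j=b^*_j$.
Radii $2^j$ with $j$ good satisfy \eqref{eq:reg} with $C_0=4$.
We have $b^*_{j+1}\geq b^*_j/4$ if $j$ is good, and $b^*_{j+1}=b^*_j$ otherwise.
So the number $g(j)$ of good indices in $[j_0,j)$ satisfies $4^{-g(j)}b^*_{j_0}\leq b^*_j=O(2^{-\sigma j})$,
whence $g(j)-\sigma j/4\to+\infty$.
Consequently there are indices $j_i\to+\infty$ such that
\begin{equation}\label{eq:dens}
g(j_i+l)-g(j_i)\geq\sigma l/4\qquad\text{for all }l\geq1 .
\end{equation}
Taking $l=1$, we see that each $j_i$ is good.

Suppose that for every $i\geq2$ there is a good $j$ such that $R_i\coloneqq2^j\geq i$ and $k^i_+(1/i)<1/i$.
These radii form a regular sequence of type (II).

Otherwise, there is $\delta\in(0,1)$ such that $R^{d+1}k_+(\delta R)\geq\delta m_+(R)$ whenever $R=2^j$ with $j$ good and large.
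For such $R$,
\[
m_+(R)-m_+(\delta R/2)\geq k_+(\delta R)(\delta R/2)^{d+1}\geq\delta'm_+(R),
\qquad\delta'\coloneqq\delta(\delta/2)^{d+1}.
\]
Fix an integer $l_0$ with $2^{-l_0}\leq\delta/2$.
Then $\log m_+(2^j)-\log m_+(2^{j-l_0})\geq\delta'$ for all large good $j$.
Let $R_i\coloneqq2^{j_i}$, discarding finitely many $i$.
We sum over the good $j\in[j_i+l_0,j_i+l)$ and use \eqref{eq:dens}, obtaining
\[
l_0\log m^i_+(2^l)\geq\delta'(\sigma l/4-l_0).
\]
Hence $m^i_-(\lambda)\geq m^i_+(\lambda)/\Lambda\to+\infty$ as $\lambda\to+\infty$, uniformly in $i$.
Given $r\geq1$, we have $m^i_-(r)\leq m^i_+(r)\leq4r^2$ by \eqref{eq:reg}.
So there is $\lambda>r$, independent of $i$, such that $1\leq m^i_-(\lambda)-m^i_-(r)\leq\lambda^{d+1}k^i_-(r)$.
The sequence is regular of type (I).
\end{proof}

From now on $\{R_i\}$ is a regular sequence, and $L_\varrho$ refers to $K^i$.
We denote by $C_*$ constants that depend only on $d$, $\Lambda$, $\sigma$, and $C_0$.
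The symbol $o(T_i)$ refers to the limit $i\to+\infty$, all other parameters being fixed.
Subsequences of regular sequences are regular.
If $\{R_i\}$ is regular of type (II) and $\lambda\geq1$, then so is $\{\lambda R_i\}$, with another $C_0$,
and the new $T_i$ are comparable with the old ones.

Both factors in \eqref{eq:reg} are at least $1$. Therefore, for $\lambda\geq1$,
\begin{equation}\label{eq:growth}
m^i_+(\lambda)\leq C_0\lambda^{2-\sigma},\qquad
M_i(\lambda)\leq M_i(\lambda)m^i_+(\lambda)\leq
\begin{cases}
C_0^2\,T_i\,\lambda^{2-\sigma}&\text{under (a)},\\
C_0^2\,T_i\,\lambda^{3-\sigma}&\text{under (b)}.
\end{cases}
\end{equation}
By monotonicity, we also have
\begin{equation}\label{eq:kpoint}
k^i_+(r)\leq(d+1)r^{-d-1}m^i_+(r).
\end{equation}
It follows that
\[
\gamma_i(\varrho)\coloneqq\int_{\R^{d-1}}k^i_+(\varrho\vee|z'|)\de z'
\]
is bounded in $i$ for each $\varrho>0$, and that $\gamma_i(\varrho)\leq C_*\varrho^{-\sigma}$ if $\varrho\geq1$.

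For fixed $\varrho\in(0,1]$, the kernel $K^i$ satisfies \eqref{eq:range} as soon as $\varrho R_i\geq1$,
so that Section \ref{sec:clear} applies for large $i$.
Dominated convergence and the bound $m^i_+(\varrho)\geq1-k^i_+(\varrho)$ show that
\begin{equation}\label{eq:typeII}
\text{in type (II),}\qquad\gamma_i(\varrho)\to0\quad\text{and}\quad m^i_-(\varrho)\geq\frac1{2\Lambda}\ \text{ for large }i.
\end{equation}

\subsection{The average height of \texorpdfstring{$W_i$}{W} is small}

We treat the interactions at distance at least $\varrho$ as a forcing term. Set
\begin{align*}
P_\varrho(x)&\coloneqq\int_{\{|z|\geq\varrho,\ z_d>0\}}K^i(z)\chi_{E_i^c}(x+z)\de z,\\
Q_\varrho(x)&\coloneqq\int_{\{|z|\geq\varrho,\ z_d<0\}}K^i(z)\chi_{E_i}(x+z)\de z .
\end{align*}
Since $K^i$ is even, $\int_{|z|\geq\varrho}K^i(z)(\chi_{E_i^c}-\chi_{E_i})(x+z)\de z=2(P_\varrho-Q_\varrho)(x)$.
For bounded $X$, \eqref{eq:min} thus yields
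\begin{align}
L_\varrho(X,E_i^c)&\leq L_\varrho(X,E_i\setminus X)+2\int_X(Q_\varrho-P_\varrho)\de x
&&\text{if }X\subset E_i,\label{eq:minE}\\
L_\varrho(X,E_i)&\leq L_\varrho(X,E_i^c\setminus X)+2\int_X(P_\varrho-Q_\varrho)\de x
&&\text{if }X\subset W_i.\label{eq:minW}
\end{align}
The inclusion $E_i\subset H$ gives
\begin{equation}\label{eq:Q}
Q_\varrho(x)\leq\gamma_i(\varrho)\,x_d\qquad\text{for }x\in H.
\end{equation}

For $t\in(0,1]$, let $D_t$ and $\hat D_t$ be the balls with centre $(t-1/t)e_d$ and radii $1/t$ and $\sqrt{t^{-2}+1}$.
They are the sets where $|x'|^2+(t-x_d)^2+2x_d/t$ is less than $2$ and less than $3$, respectively. Hence
\[
\Cy(1/2,t/2)\subset D_t\cap H\subset\Cy(2,t),\qquad\hat D_t\cap H\subset\Cy(2,2t)\subset B_3 .
\]
The set $E$ has positive measure below every positive height, and $R_iT_i=M(R_i)$ is bounded away from $0$.
So, for each $\eps>0$ and all large $i$,
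\begin{equation}\label{eq:touch}
|E_i\cap D_t|>0\qquad\text{for all }t\in[\eps T_i,1].
\end{equation}

\begin{lemma}\label{stm:point}
Let $\varrho,t\in(0,1]$, $\varrho R_i\geq1$, and $\xi\in\partial H$.
If $|E_i\cap(\xi+D_t)|>0$, there is $x\in\xi+\Cy(2,t)$ such that $P_\varrho(x)\leq(C+\gamma_i(\varrho))\,t$.
\end{lemma}

\begin{proof}
Put $X\coloneqq E_i\cap(\xi+D_t)$.
By \eqref{eq:minE} and Lemma \ref{stm:calib}, we have $0\leq Ct|X|+2\int_X(Q_\varrho-P_\varrho)\de x$.
The claim follows from \eqref{eq:Q}.
\end{proof}

Our goal in this Subsection is to prove that
\begin{equation}\label{eq:small}
|W_i\cap B_\lambda|=o(T_i)\qquad\text{for every }\lambda\geq1 .
\end{equation}

\begin{lemma}\label{stm:smallI}
In type \textup{(I)}, \eqref{eq:small} holds.
\end{lemma}

\begin{proof}
Fix $\varrho,\eps\in(0,1)$ and put $t\coloneqq\eps T_i$.
For large $i$, by \eqref{eq:touch}, Lemma \ref{stm:point} applies with $\xi=0$ and provides a point $x$.
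The points $y\in W_i\cap B_\lambda$ with $y_d>t$ and $|y'-x'|\geq\varrho$ enter $P_\varrho(x)$ with weight at least $k^i_-(\lambda+3)$.
Thus
\[
|W_i\cap B_\lambda|\leq C\lambda^{d-1}t+C\varrho^{d-1}M_i(\lambda)+\frac{(C+\gamma_i(\varrho))\,t}{k^i_-(\lambda+3)}.
\]
We divide by $T_i$, use \eqref{eq:growth}, and let $i\to+\infty$, $\eps\to0$, and $\varrho\to0$, in this order.
\end{proof}

Type (II) requires more work.
We first control $W_i$ near $\partial H$, by a substitute for Moser's logarithmic estimate \cite{M}.

\begin{lemma}\label{stm:log}
There is $C_2=C_2(d,\Lambda)$ such that, in type \textup{(II)},
for every $\lambda\geq1$, every integer $n\geq9$, and every sequence $t_i\in(0,1/n]$,
\[
|W_i\cap\Cy(2\lambda,t_i)|\leq C_2\lambda^{d-1}\frac{t_i}{n}+o(T_i).
\]
\end{lemma}

\begin{proof}
Replacing $R_i$ by $\lambda R_i$ and $t_i$ by $t_i/\lambda$, we may assume $\lambda=1$.
Fix $\eps>0$ and $\varrho\coloneqq\mu\wedge(1/n)$.
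By \eqref{eq:typeII}, for large $i$ we have $4\gamma_i(\varrho)\leq1/(2\Lambda)\leq m^i_-(\varrho)$.
Then \eqref{eq:Q} gives $2Q_\varrho\leq m^i_-(\varrho)t$ in $\hat D_t\cap H$, for every $t\in(0,1]$.
By \eqref{eq:minE}, the set $A=E_i$ satisfies \eqref{eq:submin} in the balls between $D_t$ and $\hat D_t$,
with $\ell=1$, $r=1/t$, and $\nu=0$.
Comparing Theorem \ref{stm:clear} with \eqref{eq:touch}, we find that for large $i$
\begin{equation}\label{eq:density}
|E_i\cap\Cy(2,2t)|>\mu t\qquad\text{for all }t\in[4^{-n}\eps T_i,1].
\end{equation}

Let $\tau\in[\eps T_i,1/(2n)]$ and $\tau_j\coloneqq4^{j-n}\tau$ for $0\leq j\leq n$.
Choose independently and uniformly at random two points $\xi,\eta$ in $\{x'\in\R^{d-1}:|x'|<2\}$,
a height $h_0\in(0,2\tau_0)$, and heights $h_j\in(\tau_j,2\tau_j)$ for $1\leq j\leq n$.
Consider the points
\[
y^j\coloneqq\Big(\xi+\frac jn(\eta-\xi),\ h_j\Big),\qquad0\leq j\leq n .
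\]
We claim that
\begin{equation}\label{eq:step}
\mathbb P\big(y^j\in E_i,\ y^{j+1}\notin E_i\big)\leq Cn^{-2}\qquad\text{for }0\leq j<n.
\end{equation}

Fix $j<n$, so that $\tau_j\leq1/(8n)$.
The step $w\coloneqq y^{j+1}-y^j$ satisfies $|w'|<4/n$ and $2\tau_j<w_d<8\tau_j$; in particular, $|w|<5/n$.
Let $r\coloneqq1/\tau_j$ and $p\coloneqq(11\tau_j-r)e_d$.
The ball $B_r(p)$ is the set where $|x'|^2+(11\tau_j-x_d)^2+2x_d/\tau_j<22$, whence
\[
y^j,y^{j+1}\in\Cy(2,8\tau_j)\subset B_r(p)\cap H\subset\Cy(5,11\tau_j).
\]
Moreover, $(y^j-p)\cdot w>-8/n+(r/2)(2\tau_j)>0$.
So, on the event in \eqref{eq:step}, the pair $(y^j,w)$ is counted by the quantity $\Nx(5/n)$ of the set $E_i$ in $B_r(p)$.
We have $|E_i\cap B_r(p)|\leq C\tau_j$.
Hence \eqref{eq:minE}, \eqref{eq:Q}, and Lemma \ref{stm:calib} give $\Ex\leq C\tau_j^2$,
and Lemma \ref{stm:chain} gives $\Nx(5/n)\leq Cn^{-d-1}\tau_j^2$.
The law of $(y^j,w)$ has density at most $Cn^{d-1}\tau_j^{-2}$, and \eqref{eq:step} follows.

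The endpoints $y^0$ and $y^n$ are independent.
Summing \eqref{eq:step} over $j$, we get $\mathbb P(y^0\in E_i)\,\mathbb P(y^n\notin E_i)\leq C/n$.
The first factor is at least $c$ by \eqref{eq:density}, so
\[
|W_i\cap\Cy(2,2\tau)\setminus\Cy(2,\tau)|\leq C_2\tau/n .
\]
We add these estimates for all $\tau=2^{-l}t_i$, $l\geq1$, such that $\tau\geq\eps T_i$.
The part of $\Cy(2,t_i)$ left uncovered lies in $\Cy(2,2\eps T_i)$, which has measure $C\eps T_i$.
As $\eps$ is arbitrary, the proof is complete.
\end{proof}

Next we bound the forcing term in \eqref{eq:minW}.

\begin{lemma}\label{stm:tail}
In both types, $\esssup_{W_i\cap B_3}P_\varrho=o(T_i)$ for every $\varrho\in(0,1]$.
\end{lemma}

\begin{proof}
For all fixed $r>0$ and $R\geq1$ we have
\begin{equation}\label{eq:near}
k^i_+(r)\,|W_i\cap B_R|=o(T_i).
\end{equation}
In type (I), this follows from Lemma \ref{stm:smallI}, because $k^i_+(r)$ is bounded.
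In type (II), it holds because $|W_i\cap B_R|=O(T_i)$ by \eqref{eq:growth}.
Fix $\lambda\geq6$ and define
\[
\Psi(x)\coloneqq\int_{W_i}k^i_+(\lambda\vee|y-x|)\de y .
\]
We consider points $x\in B_3$ with $0<x_d\leq M_i(3)$, which include almost all of $W_i\cap B_3$.
All estimates below are uniform in such $x$.
By \eqref{eq:near}, $P_\varrho(x)\leq\Psi(x)+o(T_i)$.
As $\lambda$ is arbitrary, it is enough to show that
\begin{equation}\label{eq:Psi}
\Psi(x)\leq C_*\lambda^{-\sigma}T_i+o(T_i).
\end{equation}

Put $N\coloneqq6d$. Let $Y\coloneqq\Rd$ under (a), and $Y\coloneqq\{|y'|<N^2\}$ under (b).
The contribution of $Y\cap B_\lambda$ to $\Psi(x)$ is $o(T_i)$.
For $a\geq\lambda$, by \eqref{eq:kpoint}, the contribution of $Y\cap B_{2a}\setminus B_a$ is at most
\[
k^i_+(a/2)\,|W_i\cap Y\cap B_{2a}|\leq Ca^{-d-1}m^i_+(2a)\,|W_i\cap Y\cap B_{2a}| .
\]
The last measure is at most $Ca^{d-1}M_i(2a)$ under (a), and at most $CM_i(2a)$ under (b).
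By \eqref{eq:growth}, and since $d\geq2$, the contribution is at most $C_*a^{-\sigma}T_i$ in both cases.
Summing over $a=2^l\lambda$, $l\geq0$, we see that the part of $\Psi(x)$ coming from $Y$ obeys \eqref{eq:Psi}.
This settles the case (a).

Assume now (b). For fixed $y'$, the function $y_d\mapsto k^i_+(\lambda\vee|y-x|)$ has total variation at most $2k^i_+(\lambda\vee|y'-x'|)$.
Hence, on the whole of $\Rd$, the function $\Psi$ is Lipschitz in the last variable, with constant
\begin{equation}\label{eq:lip}
2\gamma_i(\lambda)\leq C_*\lambda^{-\sigma}.
\end{equation}
Let $\xi$ range over the points $\pm Ne_1,\dots,\pm Ne_{d-1}$, and let $t\coloneqq\eps T_i$ with $\eps>0$ small.
For large $i$, the set $W_i$ does not fill $\xi+\Cy(1/2,t/2)$, which has measure $ct$.
Indeed, in type (I) we use Lemma \ref{stm:smallI}.
In type (II), we apply Lemma \ref{stm:log} to $\Cy(2N,t)$, with $n=n(d,\Lambda)$ large and $\eps\leq1/n$.
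So Lemma \ref{stm:point} provides points $x^\xi\in\xi+\Cy(2,t)$ such that $P_1(x^\xi)\leq C_*t$.

We split the integral $\Psi(x^\xi)$ into the part over $B_\lambda(x^\xi)$, the part over $\{y_d\leq t\}$, and the rest.
On the rest we use that $k^i_+(|z|)\leq\Lambda K^i(z)$ for $|z|\geq1$, by (b). This gives
\begin{equation}\label{eq:Psixi}
\Psi(x^\xi)\leq o(T_i)+\gamma_i(\lambda)t+\Lambda P_1(x^\xi)\leq C_*\eps T_i+o(T_i).
\end{equation}
If $y\notin Y$, one of the points $\xi$ satisfies $y'\cdot\xi'\geq6|y'|$.
Then $|y'-\xi'|^2\leq|y'|^2-12|y'|+N^2\leq(|y'|-5)^2$, and so
\[
|y'-(x^\xi)'|\leq|y'|-3\leq|y'-x'| .
\]
The part of $\Psi(x)$ coming from $Y^c$ is thus at most $\sum_\xi\Psi((x^\xi)',x_d)$.
Since $|x_d-x^\xi_d|\leq C_*T_i$, \eqref{eq:lip} and \eqref{eq:Psixi} bound this sum by $C_*(\eps+\lambda^{-\sigma})T_i+o(T_i)$.
Choosing $\eps\leq\lambda^{-\sigma}$, we obtain \eqref{eq:Psi}.
\end{proof}

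When $T_i$ does not tend to $0$, Lemma \ref{stm:log} leaves room for a second sheet of $\partial E_i$ well above $\partial H$.
To exclude it, we detach $W_i$ from the lower halfspace at a small cost.
This step is a quantitative analogue of the peeling argument in \cite{Y}.

\begin{lemma}\label{stm:smallII}
In type \textup{(II)}, \eqref{eq:small} holds.
\end{lemma}

\begin{proof}
Fix $t=t(d,\Lambda)\in(0,1/18]$ such that $8C_2t<\mu$.
It suffices to prove that $|W_i\cap B_{t/2}|=o(T_i)$ for every regular sequence of type (II),
since we can then apply this to $\{2\lambda R_i/t\}$.
Arguing along subsequences, we may assume that either $T_i\to0$ or $\inf_iT_i>0$.

If $T_i\to0$, we note that $W_i\cap B_1\subset\Cy(2,T_i)$, and we use Lemma \ref{stm:log} with $t_i=T_i$ and $n$ arbitrarily large.

Let $\inf_iT_i>0$. For $\tau\leq1/9$, Lemma \ref{stm:log} with $n=\lfloor1/\tau\rfloor$ gives
\begin{equation}\label{eq:quad}
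\limsup_i|W_i\cap\Cy(2,\tau)|\leq2C_2\tau^2 .
\end{equation}
In particular, $|W_i\cap\hat D_t|\leq\mu t$ for large $i$.
Fix $\eta\in(0,1/27)$ and $\varrho\coloneqq\eta\wedge\mu$, and put
\[
A_h\coloneqq W_i\cap\{x_d>h\},\qquad\beta(h)\coloneqq L_\varrho\big(A_h\cap\hat D_t,\{y_d\leq h\}\big).
\]
A pair $(x,y)$ contributes to $\beta(h)$ only if $y_d\leq h<x_d<y_d+\varrho$.
By \eqref{eq:quad}, for large $i$,
\[
\int_\eta^{2\eta}\beta(h)\de h\leq|W_i\cap\Cy(2,3\eta)|\int_{B_\varrho}K^i(z)|z|\de z\leq C\eta^2 .
\]
We select $h\in(\eta,2\eta)$ with $\beta(h)\leq C\eta$, and we let $A\coloneqq A_h$.
Both $A^c\setminus E_i$ and $E_i^c\setminus A$ equal $E_i^c\cap\{y_d\leq h\}$.
So, for $X\subset A\cap\hat D_t$, \eqref{eq:minW} gives
\[
L_\varrho(X,A^c)\leq L_\varrho(X,A\setminus X)+2\beta(h)+2\int_XP_\varrho\de x .
\]
By Lemma \ref{stm:tail} and \eqref{eq:typeII}, for large $i$ condition \eqref{eq:submin} holds
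with $\ell=1$, $r=1/t$, and $\nu=C\eta/t$.
Theorem \ref{stm:clear} yields $|A\cap D_t|\leq C\eta/t$.
Thus $\limsup_i|W_i\cap D_t|\leq C\eta/t+|\Cy(2,2\eta)|$.
We let $\eta\to0$ and recall that $H\cap B_{t/2}\subset D_t$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{stm:half}]
By Lemmas \ref{stm:mono} and \ref{stm:level}, it remains to derive a contradiction from the assumption $|W|>0$.
Take a regular sequence from Lemma \ref{stm:scales}. It satisfies \eqref{eq:small} by Lemmas \ref{stm:smallI} and \ref{stm:smallII}.
Let $x^i\in B_1$ be a point of density one for $W_i$ such that $x^i_d>T_i/2$. Set
\[
\kappa\coloneqq\frac1{108C_0^2},\quad\ell\coloneqq\frac\kappa2,\quad\varrho\coloneqq\mu\ell,\quad
r\coloneqq\frac\kappa{T_i},\quad p\coloneqq x^i+\Big(r-\frac{\kappa T_i}8\Big)e_d,
\]
and $A\coloneqq E_i^c\cap B_3$.
Then $\ell\leq r$ and $x^i\in B_r(p)$, so that $|A\cap B_r(p)|>0$.
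We shall contradict this by checking that, for large $i$, Theorem \ref{stm:clear} applies with $\nu=0$.

In the notation of that theorem, $r_1-r\leq\ell^2/(2r)=\kappa T_i/8$.
The lowest point $q$ of $\overline{B_{r_1}(p)}$ lies vertically below $x^i$, at distance at most $\kappa T_i/4$.
Hence $q_d>T_i/4$ and $|q|<1$.
Almost every $x\in X_1$ belongs to $W_i\cap B_3$, and by \eqref{eq:growth} it satisfies
\[
|x-q|^2<2r_1(x_d-q_d)\leq4rM_i(3)\leq108C_0^2\kappa=1 .
\]
Therefore
\[
X_1\subset W_i\cap B_2\cap\{x_d>T_i/4\}.
\]
By \eqref{eq:small}, $|X_1|\leq\mu\ell^{d+1}T_i/\kappa=\mu\ell^{d+1}/r$ for large $i$.

As $\varrho<1$, the sets $A$ and $E_i^c$ coincide within distance $\varrho$ from $X_1$.
In view of \eqref{eq:minW}, condition \eqref{eq:submin} then follows from
\begin{equation}\label{eq:last}
2(P_\varrho-Q_\varrho)\leq m^i_-(\varrho)\,T_i/\kappa\qquad\text{a.e.\ in }X_1 .
\end{equation}
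In type (II), \eqref{eq:last} holds for large $i$ by Lemma \ref{stm:tail} and \eqref{eq:typeII}.
In type (I), consider the ring $\{3<|y'|<4,\ 0<y_d<T_i/4\}$.
Its points lie below those of $X_1$, at distances between $1$ and $7$.
By \eqref{eq:small}, for large $i$ it meets $E_i$ in a set of measure at least $cT_i$.
So $Q_\varrho\geq c\,k^i_-(7)T_i$ in $X_1$, while $P_\varrho=o(T_i)$ there by Lemma \ref{stm:tail}.
The left-hand side of \eqref{eq:last} is thus negative for large $i$.

In both types we conclude that $|A\cap B_r(p)|=0$, which is the desired contradiction.
\end{proof}

\section{Plateau's problem in a slab}\label{sec:slab}

Here $K$ is any even kernel that satisfies \eqref{eq:summ}.
We use the sliding method, as Berestycki, Hamel, and Monneau \cite{BHM} did for semilinear equations.
The usual compactness argument and strong maximum principle are replaced by the next lemma.
Its first step is a version of the comparison between a minimiser and its translates employed in \cite{CSV}.

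\begin{lemma}\label{stm:comp}
Let $E$ and $F$ satisfy \eqref{eq:min} in $\Omega$ and in $\Omega'$, respectively,
and let $A\coloneqq F\setminus E$ be contained in $\Omega\cap\Omega'$.
If there are $\varrho,\delta>0$ such that
\[
\int_{|z|\geq\varrho}K(z)(\chi_E-\chi_F)(x+z)\de z\geq\delta\qquad\text{for a.e.\ }x\in A,
\]
then $|A|=0$.
\end{lemma}

\begin{proof}
For bounded $X\subset A$, we add the inequalities
\[
L(X,E)\leq L(X,E^c\setminus X)\qquad\text{and}\qquad L(X,F^c)\leq L(X,F\setminus X),
\]
whose left-hand sides are finite.
The interactions of $X$ with $E\cap F$ and with $E^c\cap F^c$ cancel, and we are left with $L(X,E\setminus F)\leq L(X,A\setminus X)$.
As $\chi_E-\chi_F=\chi_{E\setminus F}-\chi_A$, the hypothesis gives $\delta|X|\leq L_\varrho(X,A\setminus X)$.
We take $X=A\cap B_r$, multiply by $e^{-\eps r}$, and integrate over $r>0$. This yields
\[
\frac\delta\eps\int_Ae^{-\eps|x|}\de x\leq\int_{B_\varrho}K(z)|z|\de z\int_Ae^{-\eps|x|}\de x .
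\]
For small $\eps$, this forces $|A|=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stm:slab}]
Let $E$ be a superlevel set of a local minimiser, as in Lemma \ref{stm:level}, so that $\{x_d>b\}\subset E\subset\{x_d>-b\}$. Define
\[
S\coloneqq\{\tau\in H:E+\tau\subset E\}.
\]
This set contains $\{\tau_d>2b\}$, and it is closed in $H$ because translations are continuous in $L^1_{\mathrm{loc}}$.
We show that it is open.

Fix $\tau\in S$, put $G\coloneqq E\setminus(E+\tau)$, and choose an integer $n$ with $n\tau_d>2b+1$. Then
\[
\{|x_d|<b+1\}\subset(E-n\tau)\setminus(E+n\tau)\subset\bigcup_{j=-n}^{n-1}(G+j\tau).
\]
For $x\in\Omega$, these $2n$ sets cover $B_1(x)$.
Hence $|G\cap B_R(x)|\geq2v$, where $R\coloneqq1+n|\tau|$ and $v\coloneqq|B_1|/(4n)$.
Since $K>0$ a.e., there is $\varrho>0$ such that
\[
|\{z\in B_R:|z|<\varrho\ \text{ or }\ K(z)<\varrho\}|\leq v .
\]
It follows that
\[
\int_{|z|\geq\varrho}K(z)(\chi_E-\chi_{E+\tau})(x+z)\de z\geq\varrho v\qquad\text{for all }x\in\Omega .
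\]
The function $K\chi_{B_\varrho^c}$ is integrable, so the left-hand side is continuous in $\tau$, uniformly with respect to $x$.
For $\tilde\tau\in H$ close to $\tau$, it is therefore at least $\varrho v/2$ throughout $\Omega$.
Moreover,
\[
(E+\tilde\tau)\setminus E\subset\{\tilde\tau_d-b<x_d<b\}=\Omega\cap(\Omega+\tilde\tau).
\]
Lemma \ref{stm:comp}, with $F=E+\tilde\tau$, gives $\tilde\tau\in S$.

By connectedness $S=H$, and by continuity $E+\tau\subset E$ whenever $\tau_d\geq0$.
Thus $\chi_E$ is invariant under horizontal translations and nondecreasing in $x_d$; that is, $E$ is a translate of $H$.
Together with Lemma \ref{stm:mono}, this proves the theorem.
\end{proof}

\end{document}
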